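# The Smallest Valid Correction for Contamination Robust Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contamination Robust Conformal Prediction (CRCP) adapts split conformal prediction to noisy calibration labels. It estimates the effect of the noise on coverage and then raises the nominal level by a correction. With $K$ balanced classes, $n$ calibration points and uniform noise of level $\varepsilon$, this correction has order $\varepsilon\sqrt{K/n}$. We show that the coverage guarantee stated for CRCP is false, and we determine how small a valid correction can be. For target coverage $1-\alpha$, moderate noise and large $n$, the answer has order $\varepsilon/\sqrt{n(\alpha+\varepsilon)}$, whatever the number of classes. The leading constant is governed by an optimal stopping problem for the Brownian bridge. We also give corrections that are valid in finite samples and vanish with the noise.

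## 1 Introduction

Split conformal prediction [14] turns a fitted classifier into prediction sets with guaranteed marginal coverage. When the calibration labels are noisy, the guarantee applies to a noisy test label, and the clean label can be over- or under-covered [5]. If the noise mechanism is known, one can estimate the clean coverage of every threshold and take the first threshold whose estimate reaches $1-\alpha+C$. The correction $C$ pays for sampling error, and a larger $C$ gives larger sets.

The corrections in [3, 10, 11] remain of order $n^{-1/2}$ when the noise disappears, although none is needed in that case. Clarkson, Xu, Cucuringu, Swan and Reinert [4] designed CRCP to remove this defect, with a correction that is linear in the noise level. This paper determines how fast the correction can in fact vanish.

Let $\rho$ be the probability that a label is changed. We study both the estimator of [4], which stratifies by observed label, and the pooled estimator of [10]. The contributions are these.

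- **The guarantee of [4] fails.** Example 3.1 is a counterexample that can be checked by hand. Example 3.6 shows that for small fixed $\alpha$ and $\rho$ the failure occurs at every large $n$.
- **The smallest valid correction is $(\kappa+o(1))/\sqrt n$, and we evaluate $\kappa$.** For the pooled estimator with two classes, $\kappa$ is exactly the value of an optimal stopping problem. For any number of classes this holds to leading order as $\rho\to0$ (Theorem 3.4).
- **The right order is $\kappa\asymp\rho/\sqrt{\alpha+\rho}$.** Under uniform noise this holds for both estimators. The worst case over $\alpha$ is $(0.5607\ldots+o(1))\sqrt\rho$ (Corollary 3.5). Thus the factor $\sqrt K$ in [4] can be removed, but no correction that ignores $\alpha$ can be linear in the noise.
- **The order is attained in finite samples.** Theorem 4.1 proves this for the pooled estimator, and gives explicit vanishing corrections for both.

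Section 2 sets out the model. Section 3 contains the counterexample and the sharp bounds, and Section 4 the finite-sample corrections. Related work and limitations are discussed in Section 5. Two technical proofs are in the Appendix.

## 2 Split Conformal Prediction under Label Noise

The clean label $Y\in[K]$ has marginal probabilities $P_y>0$. The observed label $\tilde Y$ is independent of $X$ given $Y$ and has marginal probabilities $\tilde P_j$. The matrix $T_{yj}=\mathbb P(\tilde Y=j\mid Y=y)$ is known and invertible. Each score $S(X,k)$, $k\in[K]$, has an atomless distribution. We observe i.i.d. pairs $(X_\ell,\tilde Y_\ell)$, $\ell\le n$, and write $S_\ell=S(X_\ell,\tilde Y_\ell)$.

Put $W=T^{-1}$, $A=W-I$, and
$$\rho=\max_y(1-T_{yy}),\qquad a=\tfrac12\max_j\sum_k|A_{jk}|.$$
The identities $I-T=TA$ and $A=(I-T)(I+A)$ give $\rho\le a$, and $a\le\rho/(1-2\rho)$ when $\rho<1/2$. For $\Gamma\subseteq[K]$ let
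$$h(\Gamma,j)=\sum_{k\in\Gamma}A_{jk},\qquad \psi(\Gamma,j)=\sum_{k\in\Gamma}W_{jk}=\mathbf 1\{j\in\Gamma\}+h(\Gamma,j).$$
The rows of $A$ sum to zero, so $|h|\le a$. If a random set $\Gamma$ is independent of $\tilde Y$ given $Y$, then $TW=I$ gives
$$\mathbb E[\psi(\Gamma,\tilde Y)\mid\Gamma,Y]=\mathbf 1\{Y\in\Gamma\}.\tag{1}$$

Let $F$ and $\tilde F$ be the cdfs of $S(X,Y)$ and $S(X,\tilde Y)$, and let $h_\ell(q)=h(\{k:S(X_\ell,k)\le q\},\tilde Y_\ell)$. By (1), the gap $g=F-\tilde F$ equals $\mathbb Eh_\ell$. Its *stratified* and *pooled* estimators are
$$\hat g^{\rm s}(q)=\sum_{\ell=1}^n\frac{\tilde P_{\tilde Y_\ell}}{n_{\tilde Y_\ell}}h_\ell(q),\qquad \hat g^{\rm p}(q)=\frac1n\sum_{\ell=1}^nh_\ell(q),$$
where $n_j$ counts the observed labels equal to $j$. Both are bounded by $a$ in absolute value. The first is the estimator of [4]: the coefficient written there as $P_iP^{-1}_{ji}$ equals $\tilde P_jW_{ji}$ by Bayes' rule.

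For either estimator and a correction $C$, set
$$\hat\imath=\min\Big\{i\in[n]:\frac i{n+1}+\hat g(S_{(i)})\ge1-\alpha+C\Big\},\qquad\hat q=S_{(\hat\imath)}.\tag{2}$$
If no index qualifies, we take $\hat\imath=n+1$ and $\hat q=\infty$. The prediction set is $\{k:S(X_{n+1},k)\le\hat q\}$, and its coverage of the clean label is $\mathbb EF(\hat q)$. CRCP is rule (2) with $\hat g^{\rm s}$ and
$$C_{\rm CRCP}=\sum_{j,k}\tilde P_j|A_{jk}|\Big((1-\tilde P_j)^n+\sqrt{\pi/(n\tilde P_j)}\Big).$$

Fix $\alpha$, $T$ and $(P_y)$. We call $C$ *valid* if $\mathbb EF(\hat q)\ge1-\alpha$ for all data distributions and score functions as above. Coverage is nondecreasing in $C$. We write $C_n^*$ for the infimum of the valid corrections.

**Example 2.1 (Uniform Noise).** The running example of [4] has $P_y=1/K$ and $T=(1-\varepsilon)I+(\varepsilon/K)\mathbf 1\mathbf 1^{\top}$. We call it the *uniform model*. Here $\rho=\varepsilon(1-1/K)$, $a=\rho/(1-\varepsilon)$, and
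$$C_{\rm CRCP}=2a\big((1-1/K)^n+\sqrt{\pi K/n}\big).$$

## 3 The Smallest Valid Correction

### 3.1 Under-Coverage of CRCP

The coverage of rule (2) decomposes as
$$\mathbb EF(\hat q)=\mathbb E\Big[\frac{\hat\imath}{n+1}+\hat g(\hat q)\Big]-\mathbb E\big[\hat g(\hat q)-g(\hat q)\big]-\mathbb E\Big[\frac{\hat\imath}{n+1}-\tilde F(S_{(\hat\imath)})\Big].\tag{3}$$
Theorem 4.1 of [4] bounds the second term by $C_{\rm CRCP}$, and we do not dispute that bound. The third term vanishes for a deterministic index, and the coverage argument of [4] omits it. However, $\hat\imath$ depends on the data.

**Example 3.1 (A Perfect Classifier).** Take the uniform model with $K=2$, $\varepsilon=0.002$, $n=999$ and $\alpha=2\cdot10^{-4}$. Then $\rho=0.001<a$ and $C_{\rm CRCP}<1.6\cdot10^{-4}<\alpha$. Let $X=(Y,U)$, where $U$ is an independent uniform variable on $[0,1]$. The true label has score $U$ and the other label has score $2+U$.

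With probability $0.999^{999}(1-2^{-998})>0.368$, no label is changed and both classes occur. On this event $\hat g^{\rm s}(S_{(n)})=a$. Since $n/(n+1)+a>1$, the index $n$ qualifies in (2), so $\hat q\le U_{(n)}$. The event is independent of the $U_\ell$. Hence the miscoverage is at least
$$0.368\,\mathbb E[1-U_{(n)}]=3.68\cdot10^{-4}>1.8\,\alpha.$$

A better estimate of $g$ would not help. Here $g(q)=0.001q$ on $[0,1]$, so with $\hat g=g$ the index $n$ still qualifies on this event unless $U_{(n)}<0.96$. That exception has probability below $10^{-17}$.

### 3.2 A Gaussian Limit

The worst distributions are those in which many wrong labels enter the prediction set while the clean coverage stays near $1-\alpha$.

A *plateau* is a joint law of $Y\sim(P_y)$ and random sets $\Gamma_0\subseteq\dots\subseteq\Gamma_m\subseteq[K]$, for some $m\ge0$, such that $\xi=\mathbf 1\{Y\in\Gamma_i\}$ does not depend on $i$ and $\mathbb E\xi=1-\alpha$. Draw $\tilde Y$ from $Y$ through $T$, and write $\psi_i=\psi(\Gamma_i,\tilde Y)$ and $h_i=h(\Gamma_i,\tilde Y)$. Put $\mu_i=0$ for the pooled estimator and $\mu_i=\mathbb E[h_i\mid\tilde Y]$ for the stratified one. Let $Z=(Z_0,\dots,Z_m)$ be centred Gaussian with the covariance of $(\psi_i-\mu_i)_i$.

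A *boundary* is a sequence $\infty=\theta_{-1}>\theta_0\ge\dots\ge\theta_{m-1}>\theta_m=-\infty$. For $z\in\mathbb R^{m+1}$ define
$$J=\min\{i\ge0:z_i\ge\theta_i\},\qquad H(z,\theta)=\min(z_J,\theta_{J-1}).$$
Then $\min_iz_i\le H\le z_J$, and $H(z+t,\theta+t)=H(z,\theta)+t$ for scalars $t$. Moreover, for $\eta\ge0$,
$$z'\ge z+\eta,\quad\theta\le\theta'\le\theta+\eta\quad\Longrightarrow\quad H(z',\theta')\ge H(z,\theta).\tag{4}$$
Indeed $J'\le J$. The case $J'=J$ is immediate, and otherwise $H(z',\theta')\ge\theta'_{J'}\ge\theta_{J-1}\ge H(z,\theta)$.

**Proposition 3.2.** *For either estimator, $\sqrt n\,C_n^*\to\kappa:=\sup\mathbb EH(Z,\theta)$, where the supremum is over all plateaus and boundaries.*

The proof is in the Appendix. We write $\kappa^{\rm s}$ and $\kappa^{\rm p}$ for the two limits.

### 3.3 Sharp Bounds via Optimal Stopping

Let $B$ be a standard Brownian motion, observed backwards from time $t$ to time $s\le t$. Define
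$$V(s,t)=\sup_\tau\mathbb EB(\tau),$$
where $\tau\in[s,t]$ ranges over the stopping times of the reversed process. Given $B(t)$, that process is a Brownian bridge heading to zero.

Let $\varphi$ and $\Phi$ be the standard normal density and cdf, and let $\beta=0.8399\ldots$ be the positive solution of $(1-\beta^2)\Phi(\beta)=\beta\varphi(\beta)$. We use a theorem of Shepp [12]; see also [6]. For a Brownian bridge from $x$ to $0$ in unit time, the largest expected value at a stopping time is $x$ if $x\ge\beta$, and $(1-\beta^2)\Phi(x)/\varphi(x)$ otherwise.

**Lemma 3.3.** *For $0\le s\le t$ and $t>0$,*
$$\frac{t-s}{\sqrt{2\pi t}}\le V(s,t)\le\sqrt{\frac2\pi}\,(\sqrt t-\sqrt s),\qquad 2\varphi(\beta)\sqrt t-\sqrt s\le V(s,t)\le2\varphi(\beta)\sqrt{t-s}.$$

*Proof.* For the first inequality, stop at $t$ if $B(t)\ge0$ and at $s$ otherwise. For the second, the reversed process has drift $-B(u)/u$, whose positive part has mean $(2\pi u)^{-1/2}$. Integrate this over $[s,t]$.

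Integrating Shepp's value against $\varphi$ gives
$$V(0,1)=(1-\beta^2)\big(\beta\Phi(\beta)+\varphi(\beta)\big)+\varphi(\beta)=2\varphi(\beta),$$
and scaling gives $V(0,t)=2\varphi(\beta)\sqrt t$. Forcing a rule on $[0,t]$ to stop on reaching $s$ costs at most $\mathbb E\sup_{u\le s}(B(u)-B(s))\le\sqrt s$. This proves the third inequality. For the fourth, condition on $B(s)$ and consider the independent Brownian motion $B(s+\cdot)-B(s)$. ∎

Let $\sigma^2=\alpha(1-\alpha)$ and $v_y=\operatorname{Var}(W_{\tilde Yy}\mid Y=y)$, and put
$$v_*=\max\Big\{\sum_yp_yv_y:\ 0\le p_y\le P_y,\ \sum_yp_y=1-\alpha\Big\},\qquad V_*=V(\sigma^2,\sigma^2+v_*).$$
Given $Y=y$, the variable $W_{\tilde Yy}-1=-\mathbf 1\{\tilde Y\ne y\}+A_{\tilde Yy}$ has mean zero. Squaring it shows that
$$|v_y-(1-T_{yy})|\le3a^2.\tag{5}$$

In the rest of this section and in Section 4, the constants in $O(\cdot)$ and $\asymp$ are universal. In particular they do not depend on $K$.

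**Theorem 3.4.**

*(a) Always $\kappa^{\rm p}\ge V_*$. In the uniform model also $\kappa^{\rm s}\ge V_*$.*

*(b) If $K=2$, then $\kappa^{\rm p}=V_*$ for every $\alpha\in(0,1)$ and every invertible $T$.*

*(c) For every $K$, if $\rho\le1/10$ and $\alpha\le1/2$, then*
$$\kappa^{\rm p}\le V_*+O(\rho^{1/9})\frac{\rho}{\sqrt{\alpha+\rho}},\qquad\kappa^{\rm s}\le V_*+O(\rho^{1/9}+\alpha)\frac{\rho}{\sqrt{\alpha+\rho}}.$$

Two consequences come before the proof.

**Corollary 3.5.** *Suppose that $T_{yy}=1-\rho$ for all $y$, with $0<\rho\le1/10$, and that $\alpha\le1/2$. Then*
$$\kappa^{\rm p}=(1+O(\rho^{1/9}))V_*\asymp\frac{\rho}{\sqrt{\alpha+\rho}}.$$
*As $\rho\to0$, uniformly in $K$, $T$ and $(P_y)$,*
$$\kappa^{\rm p}\sim\rho\sqrt{\frac{1-\alpha}{2\pi\alpha}}\ \text{ for fixed }\alpha,\qquad\sup_{\alpha\le1/2}\kappa^{\rm p}\sim2\varphi(\beta)\sqrt\rho=0.5607\ldots\sqrt\rho.$$
*In the uniform model, the order $\rho/\sqrt{\alpha+\rho}$ and the formula for the supremum also hold for $\kappa^{\rm s}$.*

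*Proof.* By (5), $|v_*/(1-\alpha)-\rho|\le3a^2\le5\rho^2$. Insert this in Lemma 3.3 and apply Theorem 3.4. For the lower bound on the supremum, let $\alpha\to0$. ∎

**Example 3.6 (Uniform Noise, Continued).** In the uniform model every $v_y$ equals $v=\rho(1-\rho)/(1-\varepsilon)^2\ge a$. Therefore
$$\kappa^{\rm s}\ge v\sqrt{\frac{1-\alpha}{2\pi(\alpha+v)}},\qquad\text{whereas}\qquad\sqrt n\,C_{\rm CRCP}\to2a\sqrt{\pi K}.$$
So CRCP is invalid for all large $n$ whenever $\varepsilon>0$ and $\alpha+v<(1-\alpha)/(8\pi^2K)$. One instance is $K=2$, $\alpha=0.005$, $\varepsilon=0.002$.

In the range of Corollary 3.5, the limit of $C_{\rm CRCP}/C_n^*$ has order $\sqrt{K(\alpha+\rho)}$. The correction of [4] can thus be too small, or too large, by an arbitrarily large factor.

*Proof of Theorem 3.4.* Write $\zeta=W_{\tilde YY}-1$. Given $Y$ and the sets $\Gamma_i$, it has mean zero and variance $v_Y$.

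**Part (a).** We may assume $v_*>0$. Choose $r\in(0,1)$ so that $u_i=(\sigma^2+v_*)r^{2i}$ satisfies $u_m=\sigma^2$. Let $(\xi,Y)$ have $\mathbb P(\xi=1,Y=y)=p_y$, where $p$ attains $v_*$. Let $\Theta\in[m]$ be independent of $(\xi,Y)$, with $\mathbb P(\Theta>i)=(u_i-\sigma^2)/v_*$. Define
$$\Gamma_i=\begin{cases}\emptyset&\text{if }\xi=0,\\ \{Y\}&\text{if }\xi=1,\ i<\Theta,\\ [K]&\text{if }\xi=1,\ i\ge\Theta.\end{cases}$$
Then $\psi_i=\xi(1+\zeta\mathbf 1\{\Theta>i\})$ and $\operatorname{Cov}(\psi_i,\psi_j)=\min(u_i,u_j)$. We may therefore take $Z_i=B(u_i)$. In the uniform model choose $\xi$ independent of $Y$. Then $\mathbb E[h_i\mid\tilde Y]$ is constant by symmetry, so stratification does not change the law of $Z$.

We claim that the optimal rule for stopping $Z_0,\dots,Z_m$ is given by a boundary. The sequence $Z_i/\sqrt{u_i}$ is a stationary Gaussian autoregression with coefficient $r$. By backward induction, the value at step $i$ is $\sqrt{u_i}\,w_{m-i}(Z_i/\sqrt{u_i})$, where
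$$w_0(x)=x,\qquad w_k(x)=\max\{x,Q_k(x)\},\qquad Q_k(x)=r\,\mathbb Ew_{k-1}\big(rx+\sqrt{1-r^2}\,G\big)$$
and $G$ is standard normal. Inductively, $w_k$ is 1-Lipschitz and nondecreasing in $k$. Hence $Q_k$ is $r^2$-Lipschitz, so $x-Q_k(x)$ is strictly increasing with a unique zero $x_k$, and $0=x_1\le x_2\le\cdots$.

It is thus optimal to stop at the first $i$ with $Z_i\ge\theta_i:=\sqrt{u_i}\,x_{m-i}$, or at $m$ if this never happens. The $\theta_i$ are nonincreasing, which proves the claim.

For this boundary, $H(Z,\theta)\ge Z_J-\max_i|Z_{i+1}-Z_i|$. As $m\to\infty$, the expected maximum tends to zero. Also $\mathbb EZ_J\to V_*$, since any stopping time can be delayed to the next grid point. Proposition 3.2 gives (a).

**Part (b).** The rows of $W$ sum to one. So for $K=2$ every plateau has
$$\psi_i=\xi+\xi\zeta\mathbf 1\{\Gamma_i=\{Y\}\}-(1-\xi)\zeta\mathbf 1\{\Gamma_i\ne\emptyset\}.$$
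The three sequences on the right are mutually uncorrelated. The variance $s_i\le v_*$ of the second is nonincreasing in $i$, and the variance $t_i$ of the third is nondecreasing. Because the sets are nested, their covariances are $\min(s_i,s_j)$ and $\min(t_i,t_j)$. Hence we may write
$$Z_i=B(\sigma^2+s_i)+B'(t_i)$$
with independent Brownian motions $B$ and $B'$.

Conditionally on $B$, optional stopping gives $\mathbb EB'(t_J)=0$. Conditionally on $B'$, the time $\sigma^2+s_J$ is a stopping time for reversed $B$. Thus $\mathbb EH(Z,\theta)\le\mathbb EZ_J\le V_*$.

**Part (c).** Here $a\le5\rho/4\le1/8$. Fix a plateau and a boundary. Put $\tilde\xi_i=\mathbf 1\{\tilde Y\in\Gamma_i\}$ and $f=\mathbf 1\{\tilde Y\ne Y\}$, and let $\Delta$ denote the forward difference in $i$. Then $\psi_i=\tilde\xi_i+h_i$, and
$$|\tilde\xi_i-\xi|\le f,\quad\sum_i\Delta\tilde\xi_i\le f,\quad|h_i|,|\mu_i|\le a,\quad\sum_i|\Delta h_i|\le2a,\quad\sum_i|\Delta\mu_i|\le2a.$$
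By (5), $\mathbb E[f\xi]\le v_*+3a^2$.

*Case 1: $\alpha\ge\rho^{8/9}$.* Let $j\le i<m$. By (1), $\Delta\psi_i$ has mean zero given $Y$ and the sets. Also $\Delta\tilde\xi_i=1$ forces $\tilde\xi_j=0$. Therefore
$$-\operatorname{Cov}(\Delta\psi_i,\psi_j-\mu_j)=-\mathbb E\big[\Delta\psi_i(\tilde\xi_j-\xi+h_j-\mu_j)\big]\le\mathbb E\big[\Delta\tilde\xi_i(\xi+2a)+|\Delta h_i|(f+2a)\big],$$
$$\operatorname{Cov}(\Delta\mu_i,\psi_j-\mu_j)\le\mathbb E\big[(|\Delta\mu_i|+\mathbb E|\Delta\mu_i|)(|\xi-\mathbb E\xi|+f+2a)\big].$$
Let $\gamma_i\ge0$ be the sum of the two right-hand sides. Then $\operatorname{Cov}(\Delta Z_i,Z_j)\ge-\gamma_i$ for all $j\le i$. Since $\mathbb E|\xi-\mathbb E\xi|=2\sigma^2$,
$$\sum_i\gamma_i\le v_*+O(\rho^2)+O(\rho\sigma^2),\tag{6}$$
where the last term is absent for the pooled estimator.

Extend $Z$ by a Gaussian coordinate $G$ that corresponds to $\xi$, so that $\operatorname{Var}G=\sigma^2$. We have $\operatorname{Cov}(Z_j,G)=\sigma^2-\operatorname{Cov}(\mu_j,\xi)\ge(1-2a)\sigma^2$. Condition on the residuals from regressing $Z$ on $G$. Then $M_i=\max_{j\le i}(Z_j-\theta_j)$ increases in $G$ with slope at least $1-2a$. So its density is at most $\Lambda_0=((1-2a)\sigma\sqrt{2\pi})^{-1}$.

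Exponential tilting by $s\Delta Z_i$ shifts $Z_j$ by $s\operatorname{Cov}(\Delta Z_i,Z_j)$. Hence, for $s>0$,
$$\mathbb E\big[e^{s\Delta Z_i-s^2\operatorname{Var}(\Delta Z_i)/2}\,\mathbf 1\{M_i<0\}\big]\le\mathbb P(M_i<s\gamma_i)\le\mathbb P(M_i<0)+s\gamma_i\Lambda_0.$$
Differentiating at $s=0$ gives $\mathbb E[\Delta Z_i\mathbf 1\{J>i\}]\le\gamma_i\Lambda_0$. Summing over $i$ gives $\mathbb EH\le\mathbb EZ_J\le\Lambda_0\sum_i\gamma_i$.

By Lemma 3.3, $V_*\ge v_*/(\sigma\sqrt{2\pi})-O(\rho^2/\sigma^3)$. Together with (6), this yields
$$\mathbb EH\le V_*+O(\rho^2\alpha^{-3/2})+O(\rho\sqrt\alpha),$$
again without the last term for the pooled estimator. Since $\rho/\alpha\le\rho^{1/9}$, this is the required bound.

*Case 2: $\alpha<\rho^{8/9}$.* Put $w=\alpha+\rho$. Write $Z=Z'+Z''$, where $(Z',Z'')$ is centred Gaussian with the joint covariance of $(\tilde\xi_i)_i$ and $(h_i-\mu_i)_i$.

We first bound $Z''$. Let $t_i=\mathbb E\sum_{k\in\Gamma_i}|A_{\tilde Yk}|\le2a$. Then $\operatorname{Var}(Z''_j-Z''_i)\le\mathbb E(h_j-h_i)^2\le2a|t_j-t_i|$. The Sudakov–Fernique comparison with $B(2at_i)$ gives $\mathbb E\max_i(\pm Z''_i)\le2a$. The Gaussian Poincaré inequality bounds the variance of each of these two maxima by $a^2$. Hence $\mathbb E\max_i|Z_i''|^2=O(\rho^2)$.

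Next, we may write $Z'_i=B(u_i)-u_iB(1)$, where $u_i=\mathbb P(\tilde Y\notin\Gamma_i)$ is nonincreasing and
$$\alpha(1-\rho)\le u_i\le\alpha+v_*+3a^2.$$
Let $u_i'$ be the point of $[\sigma^2,\sigma^2+v_*]$ nearest to $u_i$, so that $|u_i-u_i'|=O(w^2)$. Put $\bar Z_i=B(u_i')$ and $D=\max_i|Z_i-\bar Z_i|$. Doob's inequality, applied to $B$ and to its increments from the two endpoints of the interval, gives
$$\mathbb E\max_i\bar Z_i^2=O(w),\qquad\mathbb ED^2=O(w^2).$$

For a constant $d>0$, the definition of $V$ gives $\mathbb EH(\bar Z+d,\theta)\le V_*+d$. By (4), $H(Z,\theta)\le H(\bar Z+d,\theta)$ on $\{D\le d\}$. On the complement, the excess is at most $D+2\max_i|\bar Z_i|$. The Cauchy–Schwarz and Chebyshev inequalities now give
$$\mathbb EH(Z,\theta)\le V_*+d+O(w^{3/2}/d).$$
Take $d=w^{3/4}$. Since $w\le2\rho^{8/9}$, we have $w^{3/4}=O(\rho^{10/9}/\sqrt w)$, which completes the proof. ∎

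## 4 Valid Corrections in Finite Samples

We now restore the finite-sample guarantee, with corrections that vanish when there is no noise.

**Theorem 4.1.** *Each of the following corrections is valid whenever it is at most $\alpha$.*

*(a) For every invertible $T$, with the pooled and the stratified estimator respectively,*
$$C^{\rm p}=\sqrt{\frac{2a}n}+\frac{2a}{\sqrt n},\qquad C^{\rm s}=\sqrt{\frac{2a}n}+\frac{6a}{\sqrt n}+a\sum_j\tilde P_j(1-\tilde P_j)^n.$$

*(b) For $\rho\le1/10$ and $\alpha\le1/2$, with the pooled estimator and a universal constant $c_0$,*
$$C=\frac{c_0\,\rho}{\sqrt{n(\alpha+\rho)}}.$$

When the correction exceeds $\alpha$, the target level exceeds one, and returning all labels preserves coverage. By Corollary 3.5, part (b) has the optimal order for every $\alpha\le1/2$. For small noise and large $n$, part (a) is within a factor $\sqrt2/(2\varphi(\beta))\approx2.52$ of the best correction that does not depend on $\alpha$.

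*Proof.* We may assume $a>0$. Write $N=n+1$.

**Part (a).** Since $|\hat g|\le a$ and $C\le\alpha$, the index $\hat\imath$ lies between
$$i_0=\max\{1,\lceil N(1-\alpha+C-a)\rceil\}\quad\text{and}\quad i_1=\min\{N,\lceil N(1-\alpha+C+a)\rceil\}.$$
Thus $\mathbb EF(\hat q)\ge i_0/N-a$, which shows that every $C\in[2a,\alpha]$ is valid. This settles the case $2aN\le1$, because then $\sqrt{2a/n}\ge2a$.

Suppose $2aN>1$. The first term of (3) is at least $1-\alpha+C$. For the third term, the sequence $D_i=i/N-\tilde F(S_{(i)})$ has mean zero and exchangeable increments, and $\operatorname{Var}D_k\le k/N^2$. Kac's identity [8, 13] states that partial sums $R_k$ of exchangeable integrable variables satisfy $\mathbb E\max_{0\le k\le m}R_k=\sum_{k=1}^m\mathbb ER_k^+/k$. Since $i_1-i_0\le2aN+1$,
$$\mathbb ED_{\hat\imath}\le\sum_{k=1}^{i_1-i_0}\frac1{2N\sqrt k}\le\frac{\sqrt{2aN+1}-1/2}{N}\le\sqrt{\frac{2a}N}.$$

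For the second term, let $R_\ell^\pm$ equal $S(X_\ell,k)$ with probability $A^\pm_{\tilde Y_\ell k}/a$, and $\infty$ otherwise. Here $A^\pm$ are the entrywise positive and negative parts of $A$. Then $h_\ell(q)$ is the conditional mean, given the data, of $a(\mathbf 1\{R_\ell^+\le q\}-\mathbf 1\{R_\ell^-\le q\})$.

An empirical cdf deviates from its mean by more than $x$ in supremum norm with probability at most $2e^{-2nx^2}$ [9]. Its expected deviation is therefore at most $n^{-1/2}$. Jensen's inequality gives $\mathbb E\sup_q(\hat g^{\rm p}-g)\le2a/\sqrt n$.

For $\hat g^{\rm s}$, condition on the observed labels and put $\omega_\ell=\tilde P_{\tilde Y_\ell}/n_{\tilde Y_\ell}$. Symmetrise each of the two weighted empirical cdfs, and apply Lévy's maximal inequality with the summands ordered by $R^\pm_\ell$. The expected supremum of $\hat g^{\rm s}$ minus its conditional mean is then at most $4a(\sum_\ell\omega_\ell^2)^{1/2}$. Moreover,
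$$\mathbb E\sum_\ell\omega_\ell^2\le\sum_j\tilde P_j^2\,\mathbb E\frac2{n_j+1}\le\frac2N.$$
The conditional mean differs from $g$ by at most $a\sum_j\tilde P_j\mathbf 1\{n_j=0\}$. Since $4\sqrt2<6$, substituting in (3) proves (a).

**Part (b).** If $\alpha\le\rho$, then $C\ge C^{\rm p}$ for large $c_0$. If $\alpha>\rho$ and $n\alpha$ is below a fixed constant, then $C\ge2a$ for large $c_0$. It remains to treat $\alpha>\rho$ with $n\alpha$ large.

For a correction $C'\in[0,\alpha/8]$, put $L=N(1-\alpha+C')$, $a'=Na/n$, and
$$\chi_\ell(q)=\mathbf 1\{S_\ell\le q\}+\frac Nnh_\ell(q),\qquad\Psi=\sum_{\ell\le n}\chi_\ell,\qquad M(s)=\max_{q<s}\Psi(q).$$
Note that $-a'\le\chi_\ell\le1+a'$. We use the following lemma, proved in the Appendix.

**Lemma 4.2.** *In this setting, if $n\alpha\ge30$, then $\Lambda:=\sup_s\mathbb P(L-2\le M(s)<L)=O((n\alpha)^{-1/2})$.*

Let $\tau$ be the first $q$ with $\Psi(q)\ge L$, or $\infty$ if there is none. Then $\tau\le\hat q$. Add an independent noisy observation with index $N$. By (1),
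$$\mathbb EF(\hat q)\ge\mathbb EF(\tau)\ge\mathbb E\chi_N(\tau)-a/n.$$
Let $\tau_*$ be the first $q$ with $\Psi(q)+\chi_N(q)\ge L-a'$. It is finite, at most $\tau$, and symmetric in the $N$ observations. By exchangeability,
$$\mathbb E\chi_N(\tau_*)\ge(L-a')/N=1-\alpha+C'-a/n.$$
Only downward jumps can lower $\chi_N$, so
$$\chi_N(\tau_*)-\chi_N(\tau)\le\frac Nn\sum_kA^-_{\tilde Y_Nk}\,\mathbf 1\{\tau_*<S(X_N,k)\le\tau\}.$$

If $\tau_*<s\le\tau$, then $M(s)<L$ and $M(s)\ge\Psi(\tau_*)\ge L-1-2a'\ge L-2$. The function $M$ is independent of observation $N$, so the right-hand side has mean at most $a'\Lambda$. Altogether,
$$\mathbb EF(\hat q)\ge1-\alpha+C'-2a/n-a'\Lambda.$$
Take $C'=c_1a/\sqrt{n\alpha}$ with $c_1$ a large universal constant. It is at most $\alpha/8$ once $n\alpha$ is large, and Lemma 4.2 shows that it is valid. Finally, $C\ge C'$ for large $c_0$. ∎

## 5 Discussion

A rule of the form (2) was introduced by Sesia, Wang and Tong [11], with $i/n$ in place of $i/(n+1)$. Their correction does account for the random index, through the term $\mathbb E\max_i(i/n-U_{(i)})$ for uniform order statistics. This term is asymptotic to $\sqrt{\pi/(8n)}$ at every noise level. Theorem 4.1(a) localises their argument to the indices that the rule can reach.

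Bortolotti et al. [3] refine the corrections for marginal coverage by bounding the expected supremum of the whole estimation error. Penso, Goldberger and Fetaya [10] give a high-probability correction for uniform noise that does not depend on $K$. Neither correction vanishes with the noise. We know of no earlier lower bound on the correction in (2).

The function $1-\psi$ can be viewed as a non-monotone loss. For general bounded losses on a grid of $m$ thresholds, Aldirawi, Li and Guo [1] show that the first-crossing rule has worst-case excess risk of order $\sqrt{\log m/n}$. That result does not use the structure of label noise, which is what produces the dependence on $\rho$ and $\alpha$ found here. The comparison of $\tau$ with $\tau_*$ in Section 4 follows the leave-one-out argument of Angelopoulos [2]. The counting step in Lemma 4.2 is in the spirit of the Littlewood–Offord argument of Erdős [7]. The solution of the stopping problem at $s=0$ is Shepp's [12]; its connection with coverage is new to our knowledge.

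The results have three limitations. First, the lower bounds concern rule (2) with a deterministic correction, and other calibration rules may do better. Second, for $K\ge3$, and for the stratified estimator, we have evaluated the variational formula for $\kappa$ sharply only in small-noise limits. Third, the failures of CRCP exhibited here require small $\alpha$ and small noise, so they do not contradict the experiments of [4] at 90% coverage. Evaluating $\kappa$ for uniform noise of a fixed level with $K\ge3$ remains open.

## Appendix: Further Proofs

### Proof of Proposition 3.2

Here $\alpha$, $T$ and $(P_y)$ are fixed, and constants may depend on them. The data distribution may depend on $n$. Define
$$b(q)=\sqrt n\,(F(q)-1+\alpha),\qquad\mathbb G_n(q)=\sqrt n\Big(\frac{\#\{\ell:S_\ell\le q\}}{n+1}+\hat g(q)-F(q)\Big).$$
Let $M_n=\sup_q|\mathbb G_n(q)|$ and $\nu(q)=\sum_k\mathbb P(S(X,k)\le q)$. With $C=\lambda/\sqrt n$, the threshold $\hat q$ is the first observed score at which $b+\mathbb G_n\ge\lambda$. Coverage is at least $1-\alpha$ exactly when $\mathbb Eb(\hat q)\ge0$.

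We use three facts, which hold along any sequence of distributions.

- **(E1)** $\mathbb EM_n^2$ is bounded.
- **(E2)** For every $\eta>0$, the upper limit in $n$ of $\mathbb P\big(\sup_{|\nu(q)-\nu(q')|\le\delta}|\mathbb G_n(q)-\mathbb G_n(q')|>\eta\big)$ tends to zero as $\delta\to0$.
- **(E3)** If the joint law of $Y$ and the sets $\{k:S(X,k)\le q_i\}$, $0\le i\le m$, converges to a plateau, then $(\mathbb G_n(q_i))_i$ converges in law to its Gaussian vector $Z$.

To verify them, note that each $n^{-1}\sum_\ell\mathbf 1\{\tilde Y_\ell=j,\ S(X_\ell,k)\le q\}$ is a time-changed uniform empirical cdf. The increments of the time change are at most those of $\nu$. The pooled process is a linear combination of these $K^2$ centred and scaled functions, up to $O(n^{-1/2})$. So (E1)–(E3) follow from [9], asymptotic equicontinuity of the uniform empirical process, and the Lindeberg theorem.

In the stratified case, outside an event of exponentially small probability,
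$$\hat g^{\rm s}(q)-g(q)=\sum_j\frac{n\tilde P_j}{n_j}\cdot\frac1n\sum_{\ell:\tilde Y_\ell=j}\big(h_\ell(q)-\mathbb E[h_\ell(q)\mid\tilde Y_\ell=j]\big).$$
The ratios $n\tilde P_j/n_j$ tend to one in probability and exceed two with exponentially small probability. The same argument therefore applies.

**Upper bound.** Let $\lambda>\kappa$; note that $\kappa\ge0$, by taking $m=0$. Consider any sequence of distributions along any subsequence of sample sizes. It suffices to find a further subsequence on which $\liminf\mathbb Eb(\hat q)>0$.

Fix $\eta>0$ and large $R$ and $m$. Choose $q_0\le\dots\le q_{m+1}$ with $b(q_0)=-R$, $b(q_{m+1})=R$ and $\nu(q_{i+1})-\nu(q_i)\le K/m$. Put $z_i=\mathbb G_n(q_i)$ for $i\le m$, and define a boundary by $\theta^n_i=\lambda-b(q_{i+1})$ for $0\le i<m$.

Let $E$ be the event that $M_n+\lambda+\eta<R$ and that $|\mathbb G_n-z_i|\le\eta$ on every $[q_i,q_{i+1}]$. We claim that on $E$,
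$$b(\hat q)\ge\lambda-H(z+\eta,\theta^n).\tag{7}$$
Let $J$ be the stopping index of $(z+\eta,\theta^n)$. Then $b+\mathbb G_n<\lambda$ on $(-\infty,q_J]$, so $\hat q>q_J$ and $b(\hat q)\ge\lambda-\theta^n_{J-1}$. If $\hat q\le q_{J+1}$, the crossing condition gives $b(\hat q)\ge\lambda-z_J-\eta$. Otherwise $b(\hat q)\ge b(q_{J+1})\ge\lambda-z_J-\eta$, by the definition of $J$ when $J<m$ and by that of $E$ when $J=m$. This proves (7).

For large $n$ we always have $b(\hat q)\ge\lambda-M_n$ and $H(z+\eta,\theta^n)\ge-M_n$. Hence
$$\mathbb Eb(\hat q)\ge\lambda-\mathbb EH(z+\eta,\theta^n)-2\,\mathbb E[M_n\mathbf 1_{E^c}].$$
By (E1) and (E2), we can choose $R$ and $m$ so that $2\,\mathbb E[M_n\mathbf 1_{E^c}]$ is eventually below $\eta$.

Pass to a subsequence on which $\theta^n\to\theta$ and the finitely supported laws in (E3) converge. The limit is a plateau, because $F(q_0)$ and $F(q_m)$ both tend to $1-\alpha$. By Skorokhod's representation we may assume $z\to Z$ almost surely. Then (4) gives, eventually,
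$$H(z+\eta,\theta^n)\le H(Z+4\eta,\theta+\eta)=H(Z,\theta-3\eta)+4\eta.$$
Uniform integrability, from (E1), yields $\liminf\mathbb Eb(\hat q)\ge\lambda-\kappa-5\eta$. This is positive for small $\eta$.

**Lower bound.** Fix a plateau, a boundary $\theta$, a number $\lambda<\mathbb EH(Z,\theta)$ and $\eta>0$. Choose a strictly decreasing boundary $\theta'$ with $\theta-4\eta\le\theta'\le\theta-3\eta$. Call the intervals $[2i,2i+1]$, $0\le i\le m$, *ramps*. Put $\delta=n^{-1/8}$, and let $X$ be the vector of scores generated as follows.

- With probability $1-\delta$, draw $(Y,\Gamma_0,\dots,\Gamma_m)$ from the plateau and set $\Gamma_{m+1}=[K]$. Label $k$ receives a uniform score in $(2i-1,2i)$, where $i$ is the first index with $k\in\Gamma_i$.
- With probability $\delta$, draw $Y\sim(P_y)$. All labels receive one common score, drawn independently from a density on the ramps.

Then $b(0)=-(1-\alpha)n^{3/8}$ and $b(2m+1)=\alpha n^{3/8}$, and $b$ is constant between consecutive ramps. For large $n$ we can choose the density so that $b(2i+1)=\lambda-\theta'_i$ for all $i<m$. By (E3), $z=(\mathbb G_n(2i))_i$ converges in law to $Z$.

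Divide the ramps into $O(n^{3/8})$ pieces, on each of which $b$ increases by at most $\eta$ and by at least a fixed positive amount. Each piece has $\tilde F$-mass at least a constant times $n^{-1/2}$. Let $E'$ be the event that every piece contains an observed score and that $M_n\le\alpha n^{3/8}/2$. A union bound and (E1) give $\mathbb P(E')=1-O(n^{-3/4})$. Since $|b|\le\sqrt n$, the complement contributes $o(1)$ to $\mathbb Eb(\hat q)$. On $E'$, the observed scores in the last ramp show that $b(\hat q)\le M_n+O(1)$, and this bound is uniformly integrable.

The function $\nu$ increases by at most $K\delta$ on each ramp. So by (E2), with probability tending to one, $\mathbb G_n\ge z_i-\eta$ on ramp $i$ for every $i$. Let $J$ be the stopping index of $(z-2\eta,\theta')$, and put
$$x=\lambda-H(z-2\eta,\theta')=\max\{\lambda-z_J+2\eta,\ \lambda-\theta'_{J-1}\}.$$
This number lies in $[\lambda-\theta'_{J-1},\lambda-\theta'_J]$ and is bounded in probability. Thus, with probability tending to one, ramp $J$ contains an observed score $q$ with $|b(q)-x|\le\eta$. At this score
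$$b(q)+\mathbb G_n(q)\ge x+z_J-2\eta\ge\lambda,$$
and so $b(\hat q)\le x+\eta$.

Whenever $z\ge Z-\eta$, (4) gives
$$H(z-2\eta,\theta')=H(z+2\eta,\theta'+4\eta)-4\eta\ge H(Z,\theta)-4\eta.$$
Skorokhod's representation and uniform integrability now yield
$$\limsup\mathbb Eb(\hat q)\le\lambda-\mathbb EH(Z,\theta)+5\eta,$$
which is negative for small $\eta$. Hence $\lambda/\sqrt n$ is invalid for all large $n$. ∎

### Proof of Lemma 4.2

The assumptions give $n\ge60$, $a'\le1/7$ and $2a'^2\le\alpha$. Fix $s$ and put $t=1-\tilde F(s)$.

Suppose first that $t\le\alpha/2$. A label is unchanged with conditional probability at least $1-\rho$, so $1-F(s)\le t/(1-\rho)\le5\alpha/9$. Therefore
$$\mathbb E\Psi(s-)-L=nF(s)+g(s)-L\ge\Big(\frac78-\frac59\Big)n\alpha-2\ge\frac{n\alpha}4.$$
Also $\operatorname{Var}\Psi(s-)\le n(2t+2a'^2)\le2n\alpha$. Since $M(s)\ge\Psi(s-)$, Chebyshev's inequality gives $\mathbb P(M(s)<L)\le32/(n\alpha)$.

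Now suppose that $t>\alpha/2$. Choose $q_0$ with $\tilde F(q_0)=1/4$. For $q\le q_0$ we have $\Psi(q)\le\#\{\ell:S_\ell\le q_0\}+n/7$, whereas $L\ge n/2$. So $\Psi<L-2$ on $(-\infty,q_0]$, except with probability $O(1/n)$. We may therefore assume $s>q_0$ and replace $M(s)$ by $M'=\max_{q_0\le q<s}\Psi(q)$.

Call an observation *low* if $S_\ell\le q_0$ and *high* if $S_\ell\ge s$. Throughout $[q_0,s)$, a low observation has $\chi_\ell\ge1-a'$ and a high one has $\chi_\ell\le a'$. Condition on the observations that are neither low nor high, and let $m$ be the number of the others. Then $m\ge n/8$, except with probability $O(1/n)$. The number $J$ of high observations is $\operatorname{Bin}(m,p)$ with $p=t/(t+1/4)$, and $p(1-p)\ge\alpha/8$.

Generate these $m$ observations by taking the first $J$ terms of an i.i.d. high sequence and the first $m-J$ terms of an i.i.d. low sequence, both independent of $J$. Given the two sequences, increasing $J$ by one lowers $M'$ by at least $1-2a'\ge5/7$. Hence at most three values of $J$ place $M'$ in $[L-2,L)$. Each has probability $O((mp(1-p))^{-1/2})=O((n\alpha)^{-1/2})$. ∎
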